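# Sharp Bounds for Opacity Verification of Distributed Discrete Event Systems with Observable Shared Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider current-state and initial-state opacity of a parallel composition of local systems whose shared events are observable. The secret is an arbitrary, explicitly listed set $\mathcal S$ of global states. Pruekprasert and Cai gave sufficient conditions that use only local observers. We replace them by the weakest sufficient condition that ignores which events are shared. If each component has at most $d$ local secret states, this condition is decided from the local observers with exponent $q_d=\log\binom d{\lfloor d/2\rfloor}/\log d$ in $|\mathcal S|$. For exact verification, we prove that a system with $r$ reachable states, whose components have at most $m$ states each, has an observer with at most $r^{p_m}$ states, where $p_m=\log(2^m-1)/\log m$. This bound is attained and does not depend on the number of components. Under the Strong Exponential Time Hypothesis, $q_d$ is the optimal exponent for the local condition for each $d\ge4$, and $p_m$ is the optimal exponent for exact current-state opacity verification with nondeterministic components for each $m\ge2$. Exact initial-state opacity verification has exponent at most $p_m+2$.

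## I. Introduction

A networked system can leak confidential information through the events that an outsider observes. Opacity is the requirement that these observations never prove that a secret holds. It originates in the analysis of security protocols [1] and is now a standard property of discrete event systems (DESs); see [2]–[4]. We treat current-state opacity (CSO) and initial-state opacity (ISO).

A distributed DES is the parallel composition of local DESs with state sets $X_1,\dots,X_n$. Deciding its CSO is EXPSPACE-complete, and PSPACE-complete when shared events are observable [5]. We work in the latter setting. Here Pruekprasert and Cai [6] proved that global opacity follows if each secret state is concealed by some component outside the projection of the whole secret onto that component. Their conditions need only $\sum_i2^{|X_i|}$ observer states, but they are not necessary, even for independent components.

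An exact test is also known, because the global observer is the composition of the local observers [5], [7]. It is the basis of the abstraction and symbolic methods in [7]–[9]. The general worst-case bounds that we know for this observer are $\prod_i(2^{|X_i|}-1)$ and $2^r-1$, where $r$ is the number of reachable global states. Both are exponential in $n$ even if the components have two states each and $r$ is linear in $n$.

We improve the sufficient conditions and the observer bound with one tool: a sharp bound on the number of products of local estimates that fit inside a set of given size. For $m,d\ge2$, put

$$p_m=\frac{\log(2^m-1)}{\log m},\qquad q_d=\frac{\log\binom d{\lfloor d/2\rfloor}}{\log d}.$$

Logarithms are binary. Let $m$ bound the number of states of each component and $d$ its number of local secret states, and let the secret $\mathcal S$ be given as a list. Up to factors polynomial in the size of the local DESs, our results are as follows.

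1. We identify the weakest sufficient condition for CSO or ISO that is independent of how the components are connected. It contains Theorems 1–4 of [6] and is decidable in time $\sum_i2^{|X_i|}+2^d|\mathcal S|^{q_d}$.
2. The global observer has at most $r^{p_m}$ states, and equality occurs for all $m$ and $n$. For fixed $m$, CSO is decided exactly in time $(r+|\mathcal S|)^{p_m}$, and ISO in time $r^{p_m+2}$. For example, any number of components with at most four states have an observer with at most $r^{1.96}$ states.
3. Under the Strong Exponential Time Hypothesis (SETH), no algorithm improves the exponent $q_d$ for any $d\ge4$. With nondeterministic components, no algorithm for CSO or ISO has an exponent below $p_m$, for any $m\ge2$. With deterministic components and $m\ge4$, the lower bound is within $3/\log m$ of $p_m$.

The reduced-complexity methods of [10], [11] concern, respectively, secrets that are revealed as soon as one local secret is revealed, and a separate observation map for each component. As in [6], we allow any global secret and one global intruder. SETH lower bounds for the opacity of a single automaton appear in [12]. For two-state components our counting problem is that of counting subcubes, which is classical [13], and our induction on slices is in the style of [14]. The reductions use the known devices of encoding groups of variables [15] and using codes of fixed weight [16], together with random binning [17].

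Section II describes the systems and Section III states the problem. Section IV proves the counting bound and treats the local condition. Section V treats exact verification, and Section VI concludes.

## II. Distributed Discrete Event Systems

### A. Local and Global Systems

Write $[n]=\{1,\dots,n\}$. For $i\in[n]$, a local DES is a finite automaton

$$G_i=(X_i,\Sigma_i,\delta_i,X_{\mathrm{in},i})$$

with transition function $\delta_i:X_i\times\Sigma_i\to2^{X_i}$ and a nonempty set $X_{\mathrm{in},i}$ of initial states. We call it *deterministic* if $|\delta_i(x,\sigma)|\le1$ for all $x$ and $\sigma$. Several initial states are allowed in this case too, which is the model of [6].

**Definition 1.** The global DES $\mathcal G=G_1\parallel\dots\parallel G_n$ has states $\mathcal X=\prod_iX_i$, events $\Sigma=\bigcup_i\Sigma_i$, and initial states $\mathcal X_{\mathrm{in}}=\prod_iX_{\mathrm{in},i}$. It has a transition $x\xrightarrow{\sigma}x'$ if $x'[i]\in\delta_i(x[i],\sigma)$ for all $i$ with $\sigma\in\Sigma_i$, and $x'[i]=x[i]$ for all other $i$.

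Let $\mathcal R$ be the set of reachable states of $\mathcal G$, and let $r=|\mathcal R|$. A *box* is a product $A_1\times\dots\times A_n$ of nonempty sets $A_i\subseteq X_i$. A box determines its factors.

### B. Observations and State Estimates

Let $\Sigma_{obs}\subseteq\Sigma$ be the set of observable events. The observation of a run is its sequence of observable events. For $w\in\Sigma_{obs}^*$, let $w_i$ be the subsequence of events that belong to $\Sigma_i$.

For $T\subseteq\mathcal X$, let $\mathrm{Post}(T,w)$ be the set of last states of runs that start in $T$ and have observation $w$. The current-state and initial-state estimates are

$$E(w)=\mathrm{Post}(\mathcal X_{\mathrm{in}},w),\qquad I(w)=\{x\in\mathcal X_{\mathrm{in}}:\mathrm{Post}(\{x\},w)\ne\emptyset\}.$$

The *observer* of $\mathcal G$ has the nonempty sets $E(w)$ as states, with transitions $E(w)\xrightarrow{\sigma}E(w\sigma)$.

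Define $\mathrm{Post}_i$, $E_i$ and $I_i$ in the same way for $G_i$. Let $\mathcal E_i$ and $\mathcal I_i$ be the families of nonempty values of $E_i$ and $I_i$. Each is computed by a subset construction with at most $2^{|X_i|}$ states. For $\mathcal I_i$, one reverses $G_i$, starts from $X_i$, and intersects the resulting sets with $X_{\mathrm{in},i}$ [3].

## III. Problem Formulation

### A. Notion of Opacity

**Definition 2 (CSO).** $\mathcal G$ is CSO w.r.t. $\mathcal S\subseteq\mathcal X$ if no observation $w$ satisfies $\emptyset\ne E(w)\subseteq\mathcal S$.

**Definition 3 (ISO).** $\mathcal G$ is ISO w.r.t. $\mathcal S\subseteq\mathcal X_{\mathrm{in}}$ if no observation $w$ satisfies $\emptyset\ne I(w)\subseteq\mathcal S$.

Thus a run that conceals a secret initial state must itself start at an initial state, as in [3] and [6, Lemma 3].

### B. Opacity Verification Problem

The input consists of $G_1,\dots,G_n$, the set $\Sigma_{obs}$, and a list of the elements of $\mathcal S$. The task is to decide whether $\mathcal G$ is CSO (resp. ISO). We disregard the trivial case $\mathcal S=\emptyset$.

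Let $\ell$ be the total description length of the local DESs, and let $\mathcal S[i]=\{s[i]:s\in\mathcal S\}$ be the set of local secret states of $G_i$. Throughout, $m\ge2$ and $d\ge2$ are integers with $|X_i|\le m$ and $|\mathcal S[i]|\le d$ for all $i$.

Our lower bounds on running time assume SETH [18]: for every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. No other result depends on this hypothesis.

## IV. Local Opacity Verification

### A. Shared Events

**Assumption 1.** Every event that belongs to two or more local DESs is observable.

The following lemma is known; see [5], [7] and [6, Lemma 4]. We include the short proof.

**Lemma 1.** Under Assumption 1, $\mathrm{Post}(\prod_iT_i,w)=\prod_i\mathrm{Post}_i(T_i,w_i)$ for all $T_i\subseteq X_i$. In particular,

$$E(w)=\prod_iE_i(w_i),\qquad I(w)=\prod_iI_i(w_i).$$

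*Proof.* A global run projects to local runs, which gives one inclusion. Conversely, take local runs with observations $w_1,\dots,w_n$ and process $w$ from left to right. Before each letter $\sigma$, let every component with $\sigma\in\Sigma_i$ perform the unobservable steps that precede this occurrence in its run. Then execute $\sigma$ jointly. At the end, perform all remaining unobservable steps. Unobservable steps involve one component only, so the result is a global run with the prescribed endpoints.

For $E$, take $T_i=X_{\mathrm{in},i}$. For $I$, take singletons. ∎

### B. Counting Boxes

Let $\mathcal F_i$ be a family of nonempty subsets of $X_i$. For $Y\subseteq X_i$, let $N_i(Y)$ be the number of members of $\mathcal F_i$ contained in $Y$. An *$\mathcal F$-box* is a box with $A_i\in\mathcal F_i$ for all $i$.

**Lemma 2.** Let $q\ge1$, and suppose that $N_i(Y)\le c_i|Y|^q$ for all $i$ and all $Y\subseteq X_i$. Then every $Z\subseteq\mathcal X$ contains at most $c_1\cdots c_n|Z|^q$ $\mathcal F$-boxes.

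*Proof.* We use induction on $n$. The case $n=1$ is the hypothesis. For $n>1$ and $y\in X_n$, let $Z_y=\{z:(z,y)\in Z\}$. A box $B\times A$ lies in $Z$ exactly when $B\subseteq\bigcap_{y\in A}Z_y$. By induction, the number of $\mathcal F$-boxes in $Z$ is at most

$$c_1\cdots c_{n-1}\sum_{A\in\mathcal F_n}\Big(\min_{y\in A}|Z_y|\Big)^q.\tag{1}$$

For integers $t\ge1$, put $Y_t=\{y:|Z_y|\ge t\}$. Then

$$\min_{y\in A}|Z_y|=\sum_t\mathbf 1[A\subseteq Y_t],\qquad \sum_t|Y_t|=|Z|.$$

Minkowski's inequality for vectors indexed by $\mathcal F_n$ gives

$$\Big(\sum_{A\in\mathcal F_n}\Big(\sum_t\mathbf 1[A\subseteq Y_t]\Big)^q\Big)^{1/q}\le\sum_tN_n(Y_t)^{1/q}\le c_n^{1/q}|Z|.$$

Substituting into (1) completes the induction. ∎

Call $q\ge1$ *admissible* for $\mathcal F_i$ if $N_i(Y)\le|Y|^q$ for all $Y\subseteq X_i$. This is a property of one component. If it holds for all components, the bound in Lemma 2 is $|Z|^q$, whatever the value of $n$.

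**Lemma 3.**

(a) If $|\mathcal F_i|\le f$ with $f\ge3$, then $\log f/\log\log(f+1)$ is admissible. In particular, $p_m$ is admissible for every $\mathcal F_i$.

(b) If $\mathcal F_i$ is an antichain of subsets of a set with at most $d$ elements, then $q_d$ is admissible.

*Proof.* (a) The function $g(u)=\ln(2^{e^u}-1)$ satisfies $g(0)=0$. Its derivative is $z/(1-e^{-z})$ with $z=e^u\ln2$, which is increasing. So $g$ is convex and $g(u)/u$ is nondecreasing for $u>0$. Equivalently, $\varphi(t)=\log(2^t-1)/\log t$ is nondecreasing for $t>1$.

Put $\mu=\log(f+1)\ge2$ and $q=\varphi(\mu)>1$. Let $|Y|=j\ge1$. If $j\le\mu$, then $N_i(Y)\le2^j-1\le j^q$. Otherwise $N_i(Y)\le f=\mu^q\le j^q$. The choice $f=2^m-1$ gives $q=p_m$.

(b) Let $b_j=\binom j{\lfloor j/2\rfloor}$. By Sperner's theorem, an antichain of subsets of a $j$-element set has at most $b_j$ members. Since $b_1=1$ and $b_j=j^{q_j}$ for $j\ge2$, it suffices to show that $q_j$ is nondecreasing.

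We have $q_2=q_3=1<q_4$. For $j\ge4$, we have $q_j\le j/\log j\le j/2$, and hence

$$\frac{b_{j+1}}{b_j}\ge\frac{2(j+1)}{j+2}\ge\frac53>\sqrt e\ge\Big(1+\frac1j\Big)^{q_j}.$$

Thus $b_{j+1}\ge(j+1)^{q_j}$, which means $q_{j+1}\ge q_j$. ∎

The boxes can also be listed with the same exponent. We process one coordinate at a time, as in Yates's algorithm.

**Lemma 4.** Suppose that $q$ is admissible for every $\mathcal F_i$ and that $|\mathcal F_i|\le f$. Given these families and a nonempty set $Z\subseteq\mathcal X$, all $\mathcal F$-boxes in $Z$ can be listed in time $f|Z|^q\ell^{O(1)}$.

*Proof.* Let $L_j$ consist of the tuples $(A_1,\dots,A_j,x_{j+1},\dots,x_n)$ with $A_i\in\mathcal F_i$ and

$$A_1\times\dots\times A_j\times\{x_{j+1}\}\times\dots\times\{x_n\}\subseteq Z.$$

Every $q\ge1$ is admissible for the family of singletons, so $|L_j|\le|Z|^q$ by Lemma 2. We have $L_0=Z$, and $L_n$ is the required list.

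A tuple with $A_j\in\mathcal F_j$ belongs to $L_j$ exactly when replacing $A_j$ by each of its elements gives a member of $L_{j-1}$. We therefore form candidates by taking each member of $L_{j-1}$ and substituting each $A_j\in\mathcal F_j$ in position $j$. There are at most $f|Z|^q$ candidates. Each needs at most $|X_j|$ lookups in a trie that stores $L_{j-1}$. ∎

### C. Local Current-state Opacity

A *rewiring* of $\mathcal G$ is a composition obtained by renaming the events of each $G_i$ injectively, in such a way that observability is preserved and Assumption 1 holds. It changes which events are shared, but not the families $\mathcal E_i$ and $\mathcal I_i$.

**Theorem 1.** Under Assumption 1, the following are equivalent.

(a) $\mathcal S$ contains no $\mathcal E$-box.

(b) Every rewiring of $\mathcal G$, including $\mathcal G$ itself, is CSO w.r.t. $\mathcal S$.

(c) The rewiring with no shared events is CSO w.r.t. $\mathcal S$.

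Moreover, (a) is decidable in time

$$\Big(\sum_i2^{|X_i|}+2^d|\mathcal S|^{q_d}\Big)\ell^{O(1)}.\tag{2}$$

*Proof.* By Lemma 1, every nonempty current-state estimate of a rewiring is an $\mathcal E$-box. So (a) implies (b), and (c) is a special case of (b).

Suppose that (a) fails, say $\emptyset\ne\prod_iE_i(u_i)\subseteq\mathcal S$. After the alphabets are made disjoint, this box is the estimate of the observation $u_1\cdots u_n$. So (c) fails.

To decide (a), compute each $\mathcal E_i$. Keep the members contained in $\mathcal S[i]$, and among these keep the inclusion-minimal ones. A table indexed by the subsets of $\mathcal S[i]$ does this within the first term of (2). Call the resulting antichain $\mathcal F_i$.

Every factor of a box in $\mathcal S$ lies in the corresponding $\mathcal S[i]$, and shrinking a factor keeps the box in $\mathcal S$. Hence $\mathcal S$ contains an $\mathcal E$-box if and only if it contains an $\mathcal F$-box. Lemmas 3(b) and 4 give (2). ∎

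**Remark 1.** The hypothesis of [6, Theorem 2], which includes that of [6, Theorem 1], can be restated as follows:

$$\forall s\in\mathcal S\ \ \exists i\ \ \forall A\in\mathcal E_i:\quad s[i]\in A\ \Rightarrow\ A\not\subseteq\mathcal S[i].\tag{3}$$

It implies (a), because any point of an $\mathcal E$-box in $\mathcal S$ violates (3). The converse fails. Take two components with states $\{0,1\}$, both states initial and no transitions, and let $\mathcal S=\{(0,0),(1,1)\}$. Then (a) holds and (3) does not.

**Remark 2.** Consider any sound test for CSO whose answer is unchanged by rewiring. Examples are all tests that use only $\mathcal S$, the state sets of the local observers, and the outcomes of local opacity checks. If the test accepts $\mathcal G$, it accepts the rewiring in (c), so (a) holds. Thus (a) is the weakest condition of this kind.

### D. Local Initial-state Opacity

**Theorem 2.** Under Assumption 1, Theorem 1 holds for $\mathcal S\subseteq\mathcal X_{\mathrm{in}}$ with ISO in place of CSO and $\mathcal I$-boxes in place of $\mathcal E$-boxes. The time bound is again (2).

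*Proof.* The proof of Theorem 1 uses only the product formula for $E$ and the cost of computing $\mathcal E_i$. Lemma 1 and Section II-B give the same facts for $I$ and $\mathcal I_i$. ∎

Remarks 1 and 2 also hold with $\mathcal I_i$ in place of $\mathcal E_i$. Theorem 2 therefore strictly strengthens [6, Theorems 3 and 4].

### E. Optimality of the Local Exponent

We now encode an assignment to a formula by a box whose factors are $\lfloor d/2\rfloor$-element subsets of $[d]$. A single non-secret state refers to only one element of each factor. The variables must therefore be readable from one element per factor, without wasting the information that the factors carry. The next lemma provides such an encoding.

Fix $d\ge4$ and put $a=\lfloor d/2\rfloor$ and $b=\binom da$. For a multiple $t$ of $b$, let $T$ be the set of tuples $(A_1,\dots,A_t)$ in which every $a$-element subset of $[d]$ occurs exactly $t/b$ times. The *rows* of a tuple are the sets $J_y=\{j:y\in A_j\}$ for $y\in[d]$. They determine the tuple. For members of $T$, all rows have size $\kappa=ta/d$.

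Put $\beta=\lfloor(\log|T|)/d\rfloor$. The number $|T|$ is the largest of at most $(t+1)^b$ multinomial coefficients with sum $b^t$. Hence

$$d\beta=t\log b-O(\log t).\tag{4}$$

Here and in the lemma, implied constants depend only on $d$.

**Lemma 5.** For large $t$, there is a set $H$ of $O(t)$ tuples $h=(h_1,\dots,h_d)$ of maps $h_y:2^{[t]}\to\{0,1\}^\beta$ with the following property. Every $v\in(\{0,1\}^\beta)^d$ equals $(h_1(J_1),\dots,h_d(J_d))$ for some $h\in H$ and the rows of some member of $T$.

*Proof.* Put $K=2^\beta$. For $Y\subseteq[d]$, let $T_Y$ be the set of restrictions $(J_y)_{y\in Y}$ of members of $T$. Permutations of $[d]$ preserve $T$, so $|T_Y|$ depends only on $|Y|$. Shearer's projection inequality [19] states that, for $1\le j\le d$,

$$|T|^{\binom{d-1}{j-1}}\le\prod_{|Y|=j}|T_Y|.$$

Thus $|T_Y|\ge|T|^{|Y|/d}\ge K^{|Y|}$, which also holds for $Y=\emptyset$.

Permutations of $[t]$ act transitively on $T$, so all members of $T_Y$ have equally many extensions in $T$. The number of ordered pairs in $T$ that agree on the rows in $Y$ is therefore $|T|^2/|T_Y|\le|T|^2K^{-|Y|}$.

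Choose all values of all maps $h_y$ independently and uniformly. Fix $v$, and let $U$ count the members of $T$ that are mapped to $v$. Then $\mathbb E[U]=|T|K^{-d}$. Two members that agree on exactly the rows in $Y$ are both mapped to $v$ with probability $K^{|Y|-2d}$. Summing over $Y$ gives $\mathbb E[U^2]\le2^d\,\mathbb E[U]^2$. By the Cauchy–Schwarz inequality, $\Pr(U>0)\ge2^{-d}$.

Take $2^dd\beta=O(t)$ independent choices of $h$. The probability that they all miss some $v$ is at most $2^{d\beta}e^{-d\beta}<1$. ∎

**Theorem 3.** Assume SETH, and fix $d\ge4$ and $\varepsilon>0$. Neither the condition of Theorem 1 nor that of Theorem 2 is decidable in time $|\mathcal S|^{q_d-\varepsilon}\ell^{O(1)}$. This holds even for deterministic local DESs with at most $d+1$ states and no shared events.

*Proof.* Suppose that such an algorithm exists. As $q_d>1$, we may assume $q_d-\varepsilon\ge1$. We choose constants $\eta>0$ and $t$ at the end.

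*Grouping the variables.* By the sparsification lemma [20], a $k$-CNF formula with $\nu$ variables can be written, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas with $O_{k,\eta}(\nu)$ clauses each. Consider one of them. We may assume that its clauses are nonempty and repeat no variable.

Join two variables if they occur in a common clause. This graph has $O(\nu)$ edges. A greedy colouring has an edge between any two colour classes, so it uses $O(\sqrt\nu)$ colours. Split each class into groups of $d\beta$ variables, padding its last group with dummy variables. There are

$$g\le\nu/(d\beta)+O(\sqrt\nu)$$

groups, and each clause meets each group at most once. Split each group $\gamma$ into parts $(\gamma,y)$, $y\in[d]$, of $\beta$ variables.

*The local DESs.* Use $t$ components for each group, so $n=tg$. All events are private and observable.

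- For CSO, a component has states $[d]$, initial states $[a]$, and one event for each permutation of $[d]$.
- For ISO, a component has initial states $[d]$ and one further state without outgoing transitions. For each $a$-element set $A\subseteq[d]$, one event leads from exactly the states of $A$ to the further state.

In both cases the inclusion-minimal local estimates are the $a$-element subsets of $[d]$. The algorithm thus decides whether a set $\mathcal S\subseteq[d]^n$ contains a box of $a$-element sets.

*The secret.* Try every choice of one $h^\gamma\in H$ for each group $\gamma$. For $J\subseteq[t]$, let $\langle\gamma,y,J\rangle$ be the partial global state that gives state $y$ to the components of group $\gamma$ indexed by $J$. Forbid the following partial states:

1. $\langle\gamma,y,J\rangle$, whenever $|J|=\kappa+1$.
2. For each clause, whose $j$th variable lies in part $(\gamma_j,y_j)$, the union over $j$ of $\langle\gamma_j,y_j,J^j\rangle$, whenever all $J^j$ have size $\kappa$ and each string $h^{\gamma_j}_{y_j}(J^j)$ makes the $j$th literal false.

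The unions are well defined because the groups $\gamma_j$ are distinct. Let $\mathcal S$ consist of the states in $[d]^n$ that extend no forbidden partial state. It can be listed in time $d^n\nu^{O(1)}$. A box in $[d]^n$ lies in $\mathcal S$ exactly when no forbidden partial state takes all its values from the factors of the box.

*Correctness.* Suppose that a box of $a$-element sets lies in $\mathcal S$. By rule 1, every row in every group has size at most $\kappa$. The row sizes in a group sum to $ta=d\kappa$, so they all equal $\kappa$. Assign to part $(\gamma,y)$ the image under $h^\gamma_y$ of row $y$ of group $\gamma$. By rule 2, this assignment satisfies every clause.

Conversely, take a satisfying assignment. For each group, Lemma 5 gives $h^\gamma$ and a member of $T$ that encode its values. All rows of the resulting box have size $\kappa$, so no partial state of type 1 occurs in it. If one of type 2 occurred, each $J^j$ would be a whole row, and its clause would be false. So the box lies in $\mathcal S$.

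*Running time.* Each instance costs $d^{n(q_d-\varepsilon)}\nu^{O(1)}=b^{n(1-\varepsilon/q_d)}\nu^{O(1)}$, and there are at most $2^{\eta\nu}|H|^g$ instances. By (4), the total is at most

$$2^{(1-\varepsilon/q_d+\eta+O(\log t/t))\nu+o(\nu)},$$

where the constant in $O(\log t/t)$ depends only on $d$. Choosing $\eta$ small and $t$ large, independently of $k$, contradicts SETH. ∎

Since $q_d\to\infty$, SETH also excludes an algorithm for these conditions whose running time is a single polynomial in $|\mathcal S|$, $\ell$ and $\sum_i2^{|X_i|}$.

## V. Opacity Verification of the Global System

When $\mathcal S$ contains a box of local estimates, synchronization may still prevent this box from occurring as a global estimate. We now bound the cost of deciding this.

### A. Current-state Opacity

**Theorem 4.** Under Assumption 1, the observer of $\mathcal G$ has at most

$$r^{p_m}$$

states, and CSO is decidable in time $2^m(r+|\mathcal S|)^{p_m}\ell^{O(1)}$. For all $m\ge2$ and $n\ge1$, the bound on the observer is attained by deterministic local DESs.

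More generally, if $q$ is admissible for every $\mathcal E_i$ and $f=\max_i|\mathcal E_i|$, the two bounds are $r^q$ and $f(r+|\mathcal S|)^q\ell^{O(1)}$.

*Proof.* Each observer state is an $\mathcal E$-box by Lemma 1, and it is contained in $\mathcal R$. Lemma 2 with $Z=\mathcal R$ bounds the number of observer states by $r^q$.

To decide CSO, construct the local observers and list the $\mathcal E$-boxes in $\mathcal S$ by Lemma 4. Store them in a trie. Then explore the reachable part of the composition of the local observers. By Lemma 1, its states are the tuples of factors of the nonempty sets $E(w)$, so there are at most $r^q$ of them. The system is CSO exactly when none is in the list. Each tuple has at most $|\Sigma|$ successors, which gives the time bound. By Lemma 3(a), we may take $q=p_m$.

For equality, let each $G_i$ have states $[m]$, all initial. For each $y\in[m]$, give it a private observable event that loops at all states other than $y$ and is undefined at $y$. Then every box is an estimate. We have $r=m^n$, and the observer has $(2^m-1)^n=r^{p_m}$ states. ∎

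The algorithm constructs neither $\mathcal G$ nor $\mathcal R$. The theorem is consistent with the PSPACE-completeness in [5], since $r$ can be exponential in $n$.

**Remark 3.** Large components need not give a large exponent. If all local observers have at most $f\ge3$ states, Lemma 3(a) gives $q=\log f/\log\log(f+1)$. Also, any component can be exempted from admissibility by taking $c_i=|\mathcal E_i|$ in Lemma 2. This only multiplies the observer bound by $|\mathcal E_i|$.

**Remark 4.** Theorem 4 fails without Assumption 1. Take $G_0,\dots,G_k$ with states $\{0,1\}$ and initial state $0$. For $i\in[k]$, an unobservable event $u_i$ moves both $G_0$ and $G_i$ from $0$ to $1$. An observable event $o_i$, shared by the same two components, loops at state $1$ of $G_0$ and state $0$ of $G_i$. Then $r=k+1$. For $\emptyset\ne J\subsetneq[k]$, observing the events $o_i$ with $i\in J$ leaves exactly the states reached by the events $u_i$ with $i\notin J$. So there are at least $2^{r-1}-2$ estimates.

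The local conditions of Theorems 1 and 2 remain sufficient without Assumption 1, provided that the local estimates are computed as if shared events were observable. Indeed, each actual estimate is a union of estimates of an intruder who also sees the shared events.

### B. Initial-state Opacity

The sets produced by reversed observers need not lie in $\mathcal R$, so the preceding argument does not apply to them. Instead, we follow one run forward, together with the local states that the observation must eventually exclude.

**Theorem 5.** Under Assumption 1, ISO is decidable in time $2^mr^{p_m+2}\ell^{O(1)}$.

*Proof.* We search a graph whose nodes are the tuples $(x,D_1,\dots,D_n)$ with $x\in\mathcal X$, $D_i\subseteq X_i$, and

$$x[i]\notin D_i\quad\text{for all }i.\tag{5}$$

For each $\mathcal I$-box $A=\prod_iA_i\subseteq\mathcal S$ and each $x\in A$, form the tuple with $D_i=\mathrm{Post}_i(X_{\mathrm{in},i}\setminus A_i,\lambda)$, where $\lambda$ is the empty word. It is a start node if it satisfies (5).

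A transition $x\xrightarrow{\sigma}x'$ replaces $x$ by $x'$. It replaces $D_i$ by $\mathrm{Post}_i(D_i,\sigma)$ if $\sigma\in\Sigma_i\cap\Sigma_{obs}$, and leaves $D_i$ unchanged otherwise. This gives an edge if the new tuple satisfies (5). We claim that ISO fails exactly when a node with all $D_i$ empty is reachable.

A path to such a node gives a run from $A$ with some observation $w$, so $I(w)\ne\emptyset$. It also gives $\mathrm{Post}_i(X_{\mathrm{in},i}\setminus A_i,w_i)=\emptyset$, that is, $I_i(w_i)\subseteq A_i$. By Lemma 1, $I(w)\subseteq A\subseteq\mathcal S$.

Conversely, suppose that $\emptyset\ne I(w)\subseteq\mathcal S$. Take $A=I(w)$ and follow any run from $A$ with observation $w$. If $x[i]\in D_i$ held at some point, the remainder of the $i$th local run would show that a state in $X_{\mathrm{in},i}\setminus A_i$ can generate $w_i$. This contradicts $A_i=I_i(w_i)$. So (5) holds throughout. For the same reason, all $D_i$ are empty at the end.

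At a node reached with observation $w$, we have $D_i\cup\{x[i]\}\subseteq E_i(w_i)$. Hence the box $\prod_i(D_i\cup\{x[i]\})$ lies in $E(w)\subseteq\mathcal R$. By (5), this box and $x$ determine the node. Lemmas 2 and 3(a), applied to the families of all nonempty subsets, show that at most $r^{p_m+1}$ nodes are reachable. Each has at most $r|\Sigma|$ outgoing edges. Since $\mathcal S\subseteq\mathcal X_{\mathrm{in}}\subseteq\mathcal R$, Lemma 4 yields the start nodes within the stated time. ∎

### C. Optimality of the Global Exponent

A large observer does not by itself exclude a faster method that avoids observers. The next theorem applies to every algorithm.

**Theorem 6.** Assume SETH and fix $\varepsilon>0$. The following hold even when all events are observable.

(a) For each $m\ge2$, neither CSO nor ISO is decidable in time $(r+|\mathcal S|)^{p_m-\varepsilon}\ell^{O(1)}$ for nondeterministic local DESs with at most $m$ states.

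(b) For each $m\ge4$, the same holds for deterministic local DESs and a single secret state, with $p_m$ replaced by $\log(2^{m-2}-1)/\log m$.

*Proof.* (a) Suppose that such an algorithm exists. We may assume $p_m-\varepsilon\ge1$. Put $M=2^m-1$. For a constant $t$, let $\beta=\lfloor t\log M\rfloor$ and fix a surjection from the $t$-tuples of nonempty subsets of $[m]$ onto $\{0,1\}^\beta$.

Consider a $k$-CNF formula with $\nu$ variables, and put $n_0=t\lceil\nu/\beta\rceil$. A *code* is a tuple $(A_1,\dots,A_{n_0})$ of nonempty subsets of $[m]$, and its *weight* is $\sum_i|A_i|$. Applying the surjection to consecutive blocks of $t$ sets turns a code into an assignment. Every assignment arises in this way. We construct one system for each weight $\omega\le mn_0$.

*The system.* There are $n_0$ data components with states $[m]$, all initial. Component $i$ has three kinds of operation:

- $\mathrm{set}(i,A)$ moves each state to any state in $A$;
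- $\mathrm{add}(i,A)$ moves $x$ to any state in $A\cup\{x\}$;
- $\mathrm{perm}(i,\rho)$ moves $x$ to $\rho(x)$, for a permutation $\rho$ of $[m]$.

An acyclic controller with one initial and one final state selects the operations. Its complete paths consist of the following passes over $i=1,\dots,n_0$:

1. One pass of $\mathrm{set}$ operations that spells a code of weight $\omega$.
2. For each clause, one pass of $\mathrm{add}$ operations that spells a code of weight $\omega$ whose assignment satisfies that clause.
3. One pass of arbitrary $\mathrm{perm}$ operations.

The codes in different passes are chosen independently. The controller stores only the pass, the position, the partial weight, the current block, and one bit for the clause. It therefore has polynomial size. Remove its states that lie on no complete path, and skip $\omega$ if there is no such path.

Represent each controller state by a two-state component that records whether it holds a token. The token starts at the initial controller state. Each controller transition is a separate observable event. It moves the token from its source to its target and performs its operation on the data component concerned. Then $\ell=\nu^{O(1)}$ and $r\le m^{n_0}\nu^{O(1)}$.

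Let $\mathcal S$ consist of the states in which the token is at the final controller state and the data states sum to at most $\omega$. It can be listed in time $m^{n_0}\nu^{O(1)}$.

*Correctness for CSO.* Only a complete path can reveal the secret. For such a path, let $U_i$ be the union of the sets named for component $i$. The final data estimate is $\prod_i\rho_i(U_i)$. It is entirely secret exactly when $\sum_i\max\rho_i(U_i)\le\omega$. Permutations with this property exist exactly when $\sum_i|U_i|\le\omega$.

Every code on the path has weight $\omega$ and is contained coordinatewise in $(U_i)_i$. So the last inequality holds exactly when all these codes coincide, and the common code then satisfies every clause. Conversely, a code of a satisfying assignment can be used in all passes. Hence the formula is satisfiable if and only if CSO fails for some $\omega$.

*Correctness for ISO.* Reverse all transitions, start the token at the final controller state, and keep all data states initial. Then $\mathcal S$ is a set of initial states, and the bound on $r$ is unchanged. The initial-state estimate of a reversed complete path is the final estimate computed above. Every feasible observation extends to a reversed complete path, and this extension can only shrink the initial-state estimate while leaving it nonempty. So the same equivalence holds for ISO.

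*Running time.* We have $M^{n_0}=O(2^{(1+1/\beta)\nu})$. Satisfiability is therefore decided in time

$$m^{n_0(p_m-\varepsilon)}\nu^{O(1)}\le2^{(1+1/\beta)(1-\varepsilon/p_m)\nu}\nu^{O(1)}.$$

For large $t$, chosen independently of $k$, this contradicts SETH.

(b) Use codes over $[m-2]$, so that $M=2^{m-2}-1$. A data component has states $[m-2]\cup\{\mathit{keep},\mathit{bad}\}$, all initial except $\mathit{bad}$. Every operation loops at $\mathit{keep}$ and at $\mathit{bad}$. On $[m-2]$, the operations are redefined:

- $\mathrm{set}(i,A)$ loops on $A$ and is undefined elsewhere;
- $\mathrm{add}(i,A)$ loops on $A$ and sends the other states to $\mathit{bad}$;
- the operations of the last pass are undefined.

In the single secret state, all data components are at $\mathit{keep}$. The token is at the final controller state for CSO, and at the initial one for ISO. No transitions are reversed.

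After a complete path, both estimates of component $i$ contain $\mathit{keep}$. Each equals $\{\mathit{keep}\}$ exactly when the first set named for $i$ is contained in every later one. As the weights are equal, this holds for all $i$ exactly when the codes coincide. Incomplete paths are handled as in (a). The instances now have polynomial size, and the same running-time calculation applies with exponent $\log M/\log m$. ∎

The exponents in (a) and (b) differ by at most $\log5/\log m<3/\log m$.

## VI. Conclusions

For distributed DESs with observable shared events, we replaced the sufficient conditions of [6] by the weakest condition that is invariant under rewiring. We also proved the sharp bound $r^{p_m}$ on the global observer, so components of bounded size cause only a polynomial increase from the reachable system to its observer. Under SETH, the exponent $q_d$ of the local test is optimal for $d\ge4$, and the exponent $p_m$ of exact CSO verification is optimal for nondeterministic components.

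Two gaps remain. For exact ISO verification with nondeterministic components, our bounds on the exponent are $p_m$ and $p_m+2$. For exact CSO verification with deterministic components and $m\ge4$, they differ by less than $3/\log m$.
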